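# Freezing and Even Spacing in Bi-Objective SVGD with an Objective-Space Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Stein variational gradient descent (MOO-SVGD) was analysed with a kernel on the decision space, but its experiments use a Gaussian kernel on the objective values. We ask whether this second version reaches the Pareto front. We work in continuous time with two smooth, strongly convex objectives.

First consider objectives of the form $f_a(s,z)=\varphi_a(s)+\psi(z)$ with scalar $s$, which include the method's own quadratic benchmark. The mean-field flow then has a continuum of stable fixed points, arbitrarily far from the front. At fixed bandwidth, $N$ particles drawn from a regular density with $s$ in its Pareto range need time $\Omega(N)$ to concentrate near the front. At zero temperature, from a uniform start on a sublevel cylinder inside that range, with high probability no particle moves more than $N^{-1/4}$ before time $\exp(N^c)$.

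A narrow bandwidth removes the obstruction, and this result does not need the additive form. Fix a positive temperature and sufficiently many particles whose multiple-gradient trajectories are unique and stay apart in objective space. As the bandwidth tends to zero, the long-time configuration tends to the unique equally spaced set spanning the whole front.

## 1 Introduction

Multi-objective optimization (MOO) seeks solutions that lie near the Pareto front and are spread along it. MOO-SVGD [11] pursues both goals by inserting the multiple-gradient direction [7] into SVGD [10]. Its kernel averages the descent directions of the particles and also makes the particles repel each other.

The guarantee in [11, Theorem 3.2] uses a kernel that is local in the decision variable. The experiments use
$$k(x,x')=\exp\big(-\|F(x)-F(x')\|^2/h^2\big), \tag{1}$$
where $F$ is the vector of objectives. The tuned bandwidth $h$ is very small, between $10^{-11}$ and $10^{-2}$ times the median pairwise distance [11, Appendix B]. This raises a natural question: *does MOO-SVGD with the kernel (1) reach the Pareto front, and what does such a small bandwidth accomplish?*

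The kernel (1) treats points on opposite sides of the Pareto set as neighbours, so their descent directions can cancel. One might expect asymmetry, repulsion or sampling noise to break this cancellation quickly. For a class of additive problems we show that they do not. The cancellation is protected by an entropy inequality (Theorems 3.1 and 3.2), and at zero temperature it can last for a stretched-exponential time (Theorem 3.3).

We then fix the number of particles and let $h\to0$. From a separated start, and with enough particles, the algorithm solves a best-packing problem on the front (Theorem 3.4). The many-particle limit and the narrow-bandwidth limit can thus behave in opposite ways on the same problem with the same initial law.

## 2 Background

**Multiple gradient descent.** Let $F=(f_1,f_2):\mathbb R^d\to\mathbb R^2$, with Jacobian $DF$.

**Assumption 1.** Each $f_a$ is $C^3$ with $\mu I_d\preceq\nabla^2f_a\preceq LI_d$, where $\mu>0$. The two minimizers are distinct.

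For $\lambda\in[0,1]$, let $F_\lambda=\lambda f_1+(1-\lambda)f_2$ and $x_\lambda=\arg\min F_\lambda$. The Pareto set is $\mathcal P=\{x_\lambda\}$, and the Pareto front is $F(\mathcal P)$. The multiple-gradient direction is
$$g^*(x)=\nabla F_{\lambda(x)}(x),\qquad \lambda(x)\in\arg\min_{\lambda\in[0,1]}\|\nabla F_\lambda(x)\|.$$
It is continuous and has linear growth.

**MOO-SVGD.** Put $\kappa(y)=e^{-\|y\|^2/h^2}$. For a temperature $\alpha\ge0$ and a probability measure $\rho$, define
$$V_\rho(y)=-\int\Big[g^*(x)\,\kappa(y-F(x))+\alpha\,DF(x)^\top\nabla\kappa(y-F(x))\Big]\rho(dx).$$
The continuous-time dynamics of [11] with the kernel (1) is
$$\dot x_i=V_{\rho^N_t}(F(x_i)),\qquad \rho^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)}. \tag{2}$$
A *mean-field solution* is a curve $\rho_t$ with locally bounded second moments that is transported by the flow of $V_{\rho_t}\circ F$.

**Additive problems.** Our lower bounds concern the following class.

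**Assumption 2.** In orthonormal coordinates $x=(s,z)\in\mathbb R\times\mathbb R^n$, with $n=d-1\ge1$, we have $f_a(x)=\varphi_a(s)+\psi(z)$ and $\min\psi=\psi(0)=0$.

No symmetry of $\psi$ is assumed. The benchmark $f_1=\|x\|^2/d$, $f_2=\|\mathbf 1-x\|^2/d$ of [11, Appendix G] has this form, with $s=\mathbf 1^\top x/\sqrt d$.

Let $I$ be the interval between the minimizers of $\varphi_1$ and $\varphi_2$. Then
$$\mathcal P=I\times\{0\},\qquad g^*(s,z)=(U'(s),\nabla\psi(z)),$$
where $U'=\operatorname{median}(0,\varphi_1',\varphi_2')$ and $U=0$ on $I$. The function $U'$ is $L$-Lipschitz, and $U\ge\frac\mu2\operatorname{dist}(\cdot,I)^2$. The point $(s,z)$ is worse than $(s,0)$ by exactly $\psi(z)$ in both objectives, so reaching the front requires making $\psi$ small.

## 3 MOO-SVGD with an Objective-Space Kernel

All proofs are in Appendix A.

### 3.1 A Continuum of Stable Fixed Points

For $\alpha,\beta>0$, define the probability densities
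$$\gamma_\beta(z)\propto e^{-\beta\psi(z)},\qquad \pi_\beta(s,z)\propto e^{-U(s)/\alpha-\beta\psi(z)}.$$
The intended target is $\pi_{1/\alpha}$, which concentrates on $\mathcal P$ as $\alpha\to0$. For small $\beta$, most of the mass of $\pi_\beta$ is far from $\mathcal P$.

We call an initial law $\rho_0$ *regular* if, for some $\beta>0$,
$$K_\beta:=\mathrm{KL}\big(\rho_0\,\|\,\mathrm{Unif}(I)\otimes\gamma_\beta\big)<\infty .$$
Every bounded density on $I\times\mathbb R^n$ with finite second moment is regular. For the benchmark above, this includes the uniform law on $[0,1]^d$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and let $\alpha,h>0$.*

1. *For every $\beta>0$, $\pi_\beta$ is a fixed point. Along every mean-field solution with $\mathrm{KL}(\rho_0\|\pi_\beta)<\infty$, the function $t\mapsto\mathrm{KL}(\rho_t\|\pi_\beta)$ is non-increasing.*

2. *If $K_\beta<\infty$, the $z$-marginal $\rho_t^z$ satisfies, for all $t\ge0$,*
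$$\mathrm{KL}(\rho_t^z\|\gamma_\beta)\le K_\beta+\frac{\sqrt{2\pi\alpha/\mu}}{|I|}.$$
*Consequently, for $\alpha\le1$ and $0<\epsilon\le1/2$,*
$$\sup_{t\ge0}\rho_t(\psi\le\epsilon)\le\frac{C}{\log(1/\epsilon)}, \tag{3}$$
*where $C$ depends only on $F$, $\beta$ and $K_\beta$.*

The bound (3) is uniform in time, temperature and bandwidth. No choice of these parameters makes the mean-field law concentrate on the front. If $K_\beta=0$, Pinsker's inequality shows that the law of $z$ stays forever within total variation $O(\alpha^{1/4})$ of its initial value. Lowering the temperature makes this bound tighter.

Finitely many particles inherit the obstruction for a long time.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $0<\alpha\le1$. Start (2) from independent samples of $\rho_0$, where $\mathrm{KL}(\rho_0\|\pi_\beta)<\infty$, and let $\bar\rho_t$ be the law of $x_1(t)$. There is a constant $C_0=C_0(F,\beta)$ such that*
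$$1+\mathrm{KL}(\bar\rho_t\|\pi_\beta)\le\big(1+\mathrm{KL}(\rho_0\|\pi_\beta)\big)\exp\Big(C_0\big(1+\tfrac{\alpha}{h^2}\big)\tfrac tN\Big).$$
*If $K_\beta<\infty$, then (3) holds for $\bar\rho_t$, with a larger $C$, on the time interval $0\le t\le N/(C_0(1+\alpha/h^2))$.*

### 3.2 Freezing at Zero Temperature

The time scale $N$ in Theorem 3.2 is the one on which a particle's own gradient, which has weight $1/N$ in (2), could move it. The next result shows that the other particles can cancel even this term.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. Fix $h,R>0$ and a compact interval $J\subset\operatorname{int}I$ of positive length. Start (2) from independent uniform samples of*
$$\mathcal X=J\times\{\psi\le R\}.$$
*There is $c=c(F,J,R,h)>0$ such that, for all large $N$, the following holds with probability at least $1-N^{-1/4}$. For every $\alpha\ge0$,*
$$\max_i\|x_i(t)-x_i(0)\|\le N^{-1/4}\qquad\text{for all }\ 0\le t\le\min\big\{e^{N^c},\ N^{-1/3}/\alpha\big\}.$$
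*At $\alpha=0$ the time horizon is $e^{N^c}$.*

During this time the algorithm essentially returns its random initialization. With a Gaussian kernel on the decision space, the same start and $\alpha=0$, most particles come close to $\mathcal P$ within a time independent of $N$ (Appendix B).

### 3.3 Narrow Bandwidth and Even Spacing

We now drop Assumption 2. For each $N\ge2$ there is a unique set $x_1^*,\dots,x_N^*$, ordered along $\mathcal P$ and containing both endpoints, for which the distances $\|F(x^*_{i+1})-F(x^*_i)\|$ are all equal. This set maximizes the minimum pairwise distance in objective space (Lemma A.4).

We call a starting configuration *separated* if the solutions $\bar x_i$ of $\dot x=-g^*(x)$ from its points are unique and
$$\inf_{t\ge0}\|F(\bar x_i(t))-F(\bar x_j(t))\|>0\qquad(i\ne j).$$
Starting points close enough to distinct non-endpoints of $\mathcal P$ are separated. Indeed, near such points $g^*$ is $C^1$, and its flow conserves $f_1-f_2$ and decreases $\|g^*\|$. Under Assumption 2, any points with distinct $s$-coordinates in $I$ are separated. In particular, samples from a regular law are almost surely separated.

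**Theorem 3.4.** *Under Assumption 1 there is $N_0=N_0(F)$ with the following property. Fix $N\ge N_0$, $\alpha>0$ and a separated start. There is $c>0$ such that, for every $\tau>0$ and all sufficiently small $h$, every solution of (2) satisfies:*

1. *$\|g^*(x_i(t))\|\le e^{-\mu t/N}\|g^*(x_i(0))\|+e^{-c/h^2}$ for all $i$ and all $t\ge0$.*
2. *After relabelling the particles, $\displaystyle\limsup_{t\to\infty}\max_i\|x_i(t)-x_i^*\|\le\tau$.*

*Under Assumption 2 one can take $N_0=2$.*

Since $\operatorname{dist}(x,\mathcal P)\le\|g^*(x)\|/\mu$, the particles end up exponentially close to the Pareto set. The limiting configuration depends neither on the temperature nor on the separated start.

## 4 Related Work

**SVGD theory.** The dissipation of relative entropy with respect to the target is due to Liu [9]. Mean-field convergence for non-degenerate kernels is proved in [12], and recent work studies local rates [5] and concentrated kernels [4]. Banerjee, Balasubramanian and Ghosal [2] obtain finite-particle rates by differentiating the entropy of the joint law. We use their computation in Theorem 3.2. What is new in Theorems 3.1 and 3.2 is that a whole family of wrong targets are Lyapunov functions at once.

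**Degenerate kernels.** The closest earlier observation is by D'Angelo, Fortuin and Wenzel [6], who run SVGD on network weights with a kernel on network outputs. They note that this kernel is only semidefinite, that convergence to the target is therefore not guaranteed, and that distant particles share gradients. Our results show that such a degeneracy can create stable wrong limits and can persist for very long times with finitely many particles. Stable spurious states of a different flow, kernel Stein discrepancy descent, appear in [8].

**Even spacing.** Repulsion in objective space is also used in [1, 13], with different dynamics. The analysis in [1] bounds a tracking error and does not prove convergence of the weights that determine the spacing. Pereyra [14] imposes equal spacing as an explicit constraint. It is classical that minimizers of increasingly steep energies approach best packings [3]. We know of no energy that (2) decreases in the setting of Theorem 3.4, so we construct a Lyapunov function from blocks of consecutive particles.

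## 5 Conclusion

On additive problems with a regular start, the mean-field limit of MOO-SVGD with the kernel (1) cannot concentrate on the Pareto front. With a narrow bandwidth, enough particles and a separated start, the same equations spread the particles evenly along the front. This gives a theoretical reason for the small bandwidths selected in [11].

Our results concern (2) with two strongly convex objectives and a fixed bandwidth. They do not cover Adam, the median heuristic, or variants that differentiate the kernel at the receiving particle. Theorem 3.4 gives no rate for the equalization of the gaps, which is driven by exponentially small forces. We do not know whether the bound $\Omega(N)$ is sharp at a fixed positive temperature and a fixed bandwidth.

## A Proofs

### A.1 The Entropy Inequality

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^2$, used componentwise for vector-valued functions. Put $\partial=\partial_{y_1}+\partial_{y_2}$ and $\Phi_\beta=U/\alpha+\beta\psi$.

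**Lemma A.1.** *Suppose Assumptions 1 and 2 hold, $\alpha>0$, and $\rho$ has a finite second moment. Write $V_\rho=(V^s,V^z)$, $v=V_\rho\circ F$ and $q(y)=\int\nabla\psi(z)\,\kappa(y-F(x))\,\rho(dx)$. For every $\beta>0$,*
$$\int(\nabla\Phi_\beta\cdot v-\nabla\!\cdot v)\,d\rho=-\frac1\alpha\|V^s\|_{\mathcal H}^2-\beta\|q\|_{\mathcal H}^2-\alpha\|\partial q\|_{\mathcal H}^2\le0 .$$

*Proof.* For a finite signed measure $\nu$, the function $\kappa*\nu$ and all its derivatives lie in $\mathcal H$, and $\langle\kappa*\nu,w\rangle_{\mathcal H}=\int w\,d\nu$. By the Fourier representation of the norm, constant-coefficient first derivatives are skew-symmetric on these functions.

For the $s$-component, the reproducing property gives
$$\langle V^s,w\rangle_{\mathcal H}=-\int\big[U'\,w\circ F-\alpha\,\partial_s(w\circ F)\big]d\rho .$$
Taking $w=V^s$ produces the first term.

Both objectives have $z$-gradient $\nabla\psi$. Hence $\nabla_z(w\circ F)=(\partial w\circ F)\nabla\psi$ and $V^z=-q-\alpha\partial q$. Since $\langle q,\partial q\rangle_{\mathcal H}=0$,
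$$\int\nabla\psi\cdot v^z\,d\rho=\langle q,V^z\rangle_{\mathcal H}=-\|q\|^2_{\mathcal H},\qquad
\int\nabla_z\!\cdot v^z\,d\rho=\langle q,\partial V^z\rangle_{\mathcal H}=\alpha\|\partial q\|^2_{\mathcal H}.$$
These give the other two terms. ∎

*Proof of Theorem 3.1.* **Claim 1.** For $\rho=\pi_\beta$, integration by parts in $s$ gives $V^s=0$. For fixed $s$ and $y$, the integrand defining $q$ is $\nabla\psi$ times a rapidly decaying function of $\psi$. It is therefore the gradient of a rapidly decaying function of $z$, and its integral vanishes. Thus $q=0$ and $V^z=0$.

Along a mean-field solution, $v_t=V_{\rho_t}\circ F$ is bounded and $C^1$, with $\|\nabla v_t\|\le C(1+\|x\|)$, locally uniformly in time. Let $X_t$ be its flow. Liouville's formula gives
$$\log\frac{\rho_t}{\pi_\beta}(X_t(x))=\log\frac{\rho_0}{\pi_\beta}(x)+\int_0^t(\nabla\Phi_\beta\cdot v_r-\nabla\!\cdot v_r)(X_r(x))\,dr . \tag{4}$$
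Integrate against $\rho_0$ and apply Lemma A.1.

**Claim 2.** Let $Z=\int e^{-U/\alpha}ds\le|I|+\sqrt{2\pi\alpha/\mu}$. Since $U=0$ on $I$,
$$\mathrm{KL}(\rho_0\|\pi_\beta)=K_\beta+\log(Z/|I|)\le K_\beta+\sqrt{2\pi\alpha/\mu}\,/|I| .$$
Claim 1 and data processing give the bound on $\rho^z_t$. Data processing for an event $A$ also gives
$$\rho_t^z(A)\,\log\frac1{\gamma_\beta(A)}\le\mathrm{KL}(\rho_t^z\|\gamma_\beta)+\log2 .$$
Take $A=\{\psi\le\epsilon\}$. Strong convexity gives $\gamma_\beta(A)\le C\epsilon^{n/2}$, and $\gamma_\beta(A)$ is bounded away from $1$ for $\epsilon\le1/2$. This proves (3). ∎

*Proof of Theorem 3.2.* We follow the joint-entropy method of [2]. Let $b$ be the vector field of (2) on $\mathbb R^{Nd}$. It is locally Lipschitz with linear growth. Its flow is therefore global, second moments stay locally bounded, and the analogue of (4) holds almost everywhere.

The component $b_i$ depends on $x_i$ through the evaluation point and through the $i$-th atom of $\rho^N$. Using $\nabla\kappa(0)=0$ and $\nabla^2\kappa(0)=-2h^{-2}I_2$, and writing $v=V_{\rho^N}\circ F$, we find
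$$\nabla\!\cdot b=\sum_i(\nabla\!\cdot v)(x_i)-\frac1N\sum_i\Big[\nabla\!\cdot g^*(x_i)+\frac{2\alpha}{h^2}\|DF(x_i)\|_{\mathrm F}^2\Big].$$
Let $p_t$ be the joint law and $H(t)=N^{-1}\mathrm{KL}(p_t\|\pi_\beta^{\otimes N})$. Apply Lemma A.1 to $\rho^N_t$, and use exchangeability and $\nabla\!\cdot g^*\le Ld$. This gives
$$H(t)\le H(0)+\frac1N\int_0^t\Big(Ld+\frac{2\alpha}{h^2}\,\mathbb E\|DF(x_1(r))\|_{\mathrm F}^2\Big)dr .$$

Because the reference measure is a product, $\mathrm{KL}(\bar\rho_t\|\pi_\beta)\le H(t)$. For some $c_1>0$, the integral $\int e^{c_1\|x\|^2}d\pi_\beta$ is bounded uniformly in $\alpha\le1$. The Donsker–Varadhan inequality then gives $\mathbb E\|DF(x_1(t))\|_{\mathrm F}^2\le C(1+H(t))$, and Grönwall's inequality proves the first assertion. The second follows as in Claim 2 above. ∎

### A.2 Freezing

We approximate the velocity by a polynomial in the objective values and show that its time integral is small. Throughout this subsection, $\rho_0$ is uniform on $\mathcal X$, and $p\ge3$ is a multiple of $3$. The symbol $\Lambda$ denotes a quantity bounded by $p^C$, where $C$ depends only on $F,J,R,h$ and may change between occurrences.

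Let $\mathcal Q$ be the space of $\mathbb R^n$-valued polynomials on $\mathbb R^2$ of degree at most $p$, with inner product
$$\langle W,\tilde W\rangle=\int(W\circ F)\cdot(\tilde W\circ F)\,d\rho_0 .$$
Let $\mathcal X^+$ be the closed $p^{-2}$-neighbourhood of $\mathcal X$. Define an operator $B$ on $\mathcal Q$ by
$$\langle BW,\tilde W\rangle=\int b_{W,\tilde W}\,d\rho_0,\qquad b_{W,\tilde W}=(W\circ F)\cdot\nabla_z\big(\nabla\psi\cdot(\tilde W\circ F)\big).$$

**Lemma A.2.** *The following hold for $W,\tilde W\in\mathcal Q$.*

1. *On $F(\mathcal X^+)$, the polynomial $W$ and its first two derivatives are bounded by $\Lambda\|W\|$. Hence $b_{W,\tilde W}$ and its gradient are bounded on $\mathcal X^+$ by $\Lambda\|W\|\|\tilde W\|$, and $\|B\|\le\Lambda$.*
2. *$\langle BW,W\rangle\ge\frac\mu2\|W\|^2$.*

*Proof.* **Claim 1.** The derivative of $\varphi_1-\varphi_2$ does not vanish on $I$. In the coordinates $(y_1-y_2,y_1)$, the set $\Omega=F(\mathcal X)$ is therefore the region between a Lipschitz graph over an interval and its translate by $R$. Every point of $\Omega$ lies in a triangle inside $\Omega$ whose width is bounded below.

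On a convex body of width $w$, a polynomial $P$ of degree at most $p$ satisfies $\max\|\nabla P\|\le4p^2w^{-1}\max|P|$ [15]. Hence
$$\max_\Omega\|\nabla P\|\le Cp^2\max_\Omega|P| .$$
Iterating this inequality and summing the Taylor series gives $\max_{F(\mathcal X^+)}|P|\le C\max_\Omega|P|$.

The same inequality shows that $|P\circ F|\ge\frac12\max_\Omega|P|$ on the part of $\mathcal X$ within distance $C^{-1}p^{-2}$ of a maximum point. Since $\mathcal X$ is a convex body, this part has $\rho_0$-measure at least $C^{-1}p^{-2d}$. Thus $\max_\Omega|P|\le\Lambda\|P\circ F\|_{L^2(\rho_0)}$. Apply these bounds to the components of $W$ and their derivatives.

**Claim 2.** For fixed $s$, the field $w=W\circ F$ has the form $\chi(\psi(z))$. Therefore
$$w\cdot\nabla_z(w\cdot\nabla\psi)=w^\top\nabla^2\psi\,w+(w\cdot\nabla\psi)(\chi'\cdot\nabla\psi),\qquad \nabla_z\!\cdot w=\chi'\cdot\nabla\psi .$$
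Combining these identities gives
$$2\,b_{W,W}=w^\top\nabla^2\psi\,w+\nabla_z\!\cdot\big((w\cdot\nabla\psi)\,w\big).$$
The last term integrates over $\{\psi\le R\}$ to the boundary integral of $(w\cdot\nabla\psi)^2/\|\nabla\psi\|$, which is nonnegative. ∎

The operator $B$ need not be symmetric. We handle this with the standard resolvent argument for analytic semigroups, keeping track of the constants.

**Lemma A.3.** *Let $B,K$ be operators on a finite-dimensional real Hilbert space. Suppose $K$ is symmetric with $0\preceq K\preceq2$, $\|B\|\le b$, and $\langle Bw,w\rangle\ge a\|w\|^2$ with $a>0$. Then*
$$\int_0^T\|Ke^{-tBK}\|\,dt\le\frac{15}b+\frac{8b^6}{a^7}\log(1+bT).$$

*Proof.* Complexify the space, and put $A=BK$ and $\theta=a^2/(2b^2)$. For a unit vector $w$, the number $\nu=\langle B^{-1}w,w\rangle$ satisfies $\operatorname{Re}\nu\ge a/b^2$ and $|\nu|\le1/a$. Hence $|\arg\nu|\le\pi/2-2\theta$. For $\zeta\ne0$ with $|\arg\zeta|\le\pi/2+\theta$, it follows that
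$$a^{-1}\|(\zeta+A)w\|\ge\big|\zeta\nu+\langle Kw,w\rangle\big|\ge|\zeta|\,\frac a{b^2}\sin\theta .$$
Thus $\|(\zeta+A)^{-1}\|\le\theta^{-2}|\zeta|^{-1}$ and $\|A(\zeta+A)^{-1}\|\le2\theta^{-2}$.

Cauchy's formula along the rays $\arg\zeta=\pm(\pi/2+\theta)$ gives
$$\|Ae^{-tA}\|=\frac1{2\pi}\Big\|\int e^{t\zeta}A(\zeta+A)^{-1}d\zeta\Big\|\le\frac1{\theta^3t}.$$
Since $K=B^{-1}A$, we get $\|Ke^{-tA}\|\le1/(a\theta^3t)$. Use this for $t\ge1/b$, and use $\|Ke^{-tA}\|\le2e^2<15$ for $t\le1/b$. ∎

*Proof of Theorem 3.3.* Let $p=3\lceil N^c\rceil$, and let $T$ be the time horizon in the statement. We use finitely many quantities $\Lambda$, and their exponents do not depend on $c$. Choose $c$ so small that all of them, and $p^2$, are at most $N^{1/20}$ for large $N$.

**Step 1: a polynomial kernel.** Write
$$\kappa(y-y')=e^{-\|y\|^2/h^2}\,e^{-\|y'\|^2/h^2}\,e^{2y\cdot y'/h^2},$$
and replace each exponential by its Taylor polynomial of order $p/3$. The resulting kernel $\kappa_p$ is positive semidefinite and has degree at most $p$ in each variable. For large $p$, it differs from the Gaussian kernel by at most $e^{-p}$ on $F(\mathcal X^+)^2$. Hence
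$$(KW)(y)=\int\kappa_p(y,F(x))\,W(F(x))\,\rho_0(dx)$$
defines a symmetric operator on $\mathcal Q$ with $0\preceq K\preceq2$. Lemmas A.2 and A.3, together with $T\le e^{p/3}$, give
$$\int_0^T\|Ke^{-tBK}\|\,dt\le\Lambda . \tag{5}$$

**Step 2: the initial fluctuations.** Define $M_t\in\mathcal Q$ and an operator $B_t$ by
$$\langle M_t,W\rangle=\int\nabla\psi\cdot(W\circ F)\,d\rho^N_t,\qquad\langle B_tW,\tilde W\rangle=\int b_{W,\tilde W}\,d\rho^N_t .$$
Clearly $\mathbb EB_0=B$. Also $\mathbb EM_0=0$. Indeed, for continuous scalar $\chi$, the field $\chi(\psi)\nabla\psi$ is the gradient of a function that vanishes on $\{\psi=R\}$, so it integrates to zero over $\{\psi\le R\}$.

In an orthonormal basis of $\mathcal Q$, each entry of $M_0$ and of $B_0-B$ is an average of $N$ independent centred variables bounded by $\Lambda$. Since $\dim\mathcal Q\le\Lambda$, we get $\mathbb E(\|M_0\|^2+\|B_0-B\|^2)\le\Lambda/N$. By Markov's inequality,
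$$\|M_0\|\le N^{-1/3},\qquad\|B_0-B\|\le N^{-1/3}$$
with probability at least $1-\Lambda N^{-1/3}\ge1-N^{-1/4}$. We work on this event, which does not depend on $\alpha$.

**Step 3: the total displacement.** Suppose some displacement first reaches $N^{-1/4}$ at a time $t_*\le T$. Until then all particles lie in the convex set $\mathcal X^+$, on which $U'=0$ for large $p$. Lemma A.2 gives $\|B_t-B\|\le\Lambda N^{-1/4}$ for $t\le t_*$.

By the definitions, $(KM_t)(y)=N^{-1}\sum_j\kappa_p(y,F(x_j))\nabla\psi(z_j)$. So (2) reads
$$\dot x_i=\big(0,\,-(KM_t)(F(x_i))\big)+O(\alpha+e^{-p}). \tag{6}$$
Differentiating $\langle M_t,W\rangle$ yields
$$\dot M_t=-BKM_t+(B-B_t)KM_t+E_t,\qquad\|E_t\|\le\Lambda(\alpha+e^{-p}).$$
Let $S=\int_0^{t_*}\|KM_t\|\,dt$, and note that $(\alpha+e^{-p})T\le2N^{-1/3}$. Duhamel's formula and (5) give
$$S\le\Lambda N^{-1/3}+\Lambda N^{-1/4}S .$$
The last term can be absorbed, so $S\le\Lambda N^{-1/3}$. By (6) and Lemma A.2, every displacement at time $t_*$ is at most $\Lambda N^{-1/3}<N^{-1/4}$. This contradicts the choice of $t_*$. ∎

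### A.3 Even Spacing

Put $u=f_1-f_2$. At $x_\lambda$ we have
$$\nabla f_1=(1-\lambda)\nabla u,\qquad\nabla f_2=-\lambda\nabla u . \tag{7}$$
The minimizers are distinct, so $\nabla u\ne0$ on $\mathcal P$ and $\lambda\mapsto x_\lambda$ is injective. Comparing the optimality inequalities for two values of $\lambda$ shows that $f_1(x_\lambda)$ is strictly decreasing and $f_2(x_\lambda)$ is strictly increasing. Thus $u$ maps $\mathcal P$ homeomorphically onto an interval $[u_-,u_+]$.

Let $\xi$ be the inverse map and let $\Gamma=F\circ\xi$. Then $\Gamma_1$ is strictly increasing, $\Gamma_2$ is strictly decreasing, and $\Gamma_1(a)-\Gamma_2(a)=a$. For $a\le b$, define the *chord* $\ell(a,b)=\|\Gamma(b)-\Gamma(a)\|$. It is strictly decreasing in $a$ and strictly increasing in $b$, and
$$(b-a)/\sqrt2\le\ell(a,b)\le b-a .$$

**Lemma A.4.** *Every interval $[a,b]\subset[u_-,u_+]$ has a unique partition into $k$ pieces with equal chords. Their common length $r_k(a,b)$ is continuous, strictly decreasing in $a$ and strictly increasing in $b$. Every other partition into $k$ pieces has a chord shorter than $r_k(a,b)$.*

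*Proof.* Extend $\Gamma$ by $\Gamma(a)=\Gamma(u_+)+(a-u_+,0)$ for $a>u_+$. This preserves the properties of $\ell$. Let $S_r(a)\ge a$ solve $\ell(a,S_r(a))=r$. The map $S_r(a)$ is continuous and strictly increasing in both $r$ and $a$. Hence the equation $S_r^{\circ k}(a)=b$ has a unique solution $r=r_k(a,b)$, with the stated continuity and monotonicity. If all chords of a partition were at least this value and one were larger, the partition would end strictly beyond $b$. ∎

Let $r^*=r_{N-1}(u_-,u_+)$ and $\bar r=2(u_+-u_-)/(N-1)$, so that $r^*\le\bar r/2$. By uniform continuity, we can choose $N_0\ge2$ so that for all $N\ge N_0$,
$$\nabla u(\xi(a))\cdot\nabla u(\xi(b))>0\qquad\text{whenever }\ell(a,b)\le\bar r . \tag{8}$$
Under Assumption 2, all these gradients point in the same direction, so $N_0=2$ works.

For small $\omega>0$, let $w_i$ be the projection of $u(x_i)$ onto $I_\omega=[u_-+\omega,u_+-\omega]$. The order of the particles and the chords between them always refer to the $w_i$. If $\|g^*(x_i)\|\le\epsilon$, then $\|x_i-x_{\lambda(x_i)}\|\le\epsilon/\mu$. For such points,
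$$\|x_i-\xi(w_i)\|\to0\quad\text{uniformly as }(\omega,\epsilon)\to0. \tag{9}$$

**Lemma A.5.** *Fix $N\ge N_0$ and $\alpha,\delta,\eta>0$. The following holds for all sufficiently small $\omega$, and then for all sufficiently small $\epsilon$ and $h$. Suppose that $\|g^*(x_j)\|\le\epsilon$ for all $j$, that the $w_j$ are at least $\delta$ apart, and that $u(x_i)\in I_\omega$. If particle $i$ has a right neighbour at chord $r\le\bar r-\eta$, and all particles on its left are at chord at least $r+\eta$, then $\frac d{dt}u(x_i)<0$. The mirror statement also holds.*

*Proof.* Write $y_j=F(x_j)$ and $c_{ij}=\nabla u(x_i)\cdot DF(x_j)^\top(y_i-y_j)$. By (2),
$$N\frac d{dt}u(x_i)=-\nabla u(x_i)\cdot g^*(x_i)+\sum_{j\ne i}\kappa(y_i-y_j)\Big[\frac{2\alpha}{h^2}c_{ij}-\nabla u(x_i)\cdot g^*(x_j)\Big].$$
If $\lambda(x_i)\in\{0,1\}$, then $x_i$ is within $\epsilon/\mu$ of an endpoint of $\mathcal P$. For small $\epsilon$ this contradicts $u(x_i)\in I_\omega$. Hence $\lambda(x_i)\in(0,1)$, and its first-order optimality condition makes the first term vanish.

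If $x_i=\xi(w_i)$ and $x_j=\xi(w_j)=x_{\lambda_j}$, then (7) gives
$$c_{ij}=\nabla u(x_i)\cdot\nabla u(x_j)\,\Big[(1-\lambda_j)\big(\Gamma_1(w_i)-\Gamma_1(w_j)\big)-\lambda_j\big(\Gamma_2(w_i)-\Gamma_2(w_j)\big)\Big].$$
For chords at most $\bar r$, this has the strict sign of $w_i-w_j$, by (8). By compactness and (9), the actual $c_{ij}$ has the same sign when $\omega$ and $\epsilon$ are small, and $|c_{ij}|\ge c_0>0$. We may also assume that each $\|y_i-y_j\|$ is within $\eta/4$ of the corresponding chord.

For small $h$, every term with chord below $r+\eta$ is therefore negative. The right neighbour contributes at most $-\alpha c_0h^{-2}e^{-(r+\eta/4)^2/h^2}$. The terms with larger chords total at most $Ch^{-2}e^{-(r+3\eta/4)^2/h^2}$. The sum is negative for small $h$. ∎

The smallest gap need not increase, because the forces between two particles are not equal and opposite. We use blocks of particles instead. Given $t_1,\dots,t_{N-1}>0$, put $\theta_k=\sum_{l<k}t_l$. For $w_1<\dots<w_N$ in $[u_-,u_+]$, define
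$$Q(w)=\min_{i<j}\big[r_{j-i}(w_i,w_j)-\theta_{j-i}\big].$$

**Lemma A.6.** *Given $0<\bar\theta\le\bar r/2$, one can choose $t_1\le\dots\le t_{N-1}$ with sum at most $\bar\theta$ so that the following holds, with $\eta=t_1/2$. If $(i,j)$ attains the minimum in $Q(w)$, then*
$$\ell(w_i,w_{i+1})\le\bar r-\eta,\qquad\text{and}\qquad\ell(w_{i-1},w_i)\ge\ell(w_i,w_{i+1})+\eta\quad\text{if }i>1 .$$
*The mirror inequalities hold at $j$.*

*Proof.* Choose the $t_k$ in decreasing order of $k$. By strict monotonicity and compactness, $t_{k-1}$ can be taken so small that, for $a\le a'\le b$,
$$r_{k-1}(a,b)-r_{k-1}(a',b)\le t_{k-1}\quad\Longrightarrow\quad a'-a\le t_k/2, \tag{10}$$
and likewise at the right endpoint.

Let $k=j-i$ and $r=r_k(w_i,w_j)$. Comparison with the block $(1,N)$ gives $r\le r^*\le\bar r/2$.

We first show that $\ell(w_i,w_{i+1})\le r+t_k/2$. This is clear for $k=1$. For $k\ge2$, let $a=S_r(w_i)$, so that $r_{k-1}(a,w_j)=r$. Minimality gives $r_{k-1}(w_{i+1},w_j)\ge r-t_{k-1}$. By (10), $w_{i+1}\le a+t_k/2$, and the bound follows from the triangle inequality. Since $t_k/2+\eta\le\bar\theta$, this proves the first inequality of the lemma.

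If $i>1$, minimality gives $r':=r_{k+1}(w_{i-1},w_j)\ge r+t_k$. The point $a'=S_{r'}(w_{i-1})$ satisfies $r_k(a',w_j)=r'>r$, so $a'<w_i$. Hence $\ell(w_{i-1},w_i)>r+t_k$, which proves the second inequality. ∎

*Proof of Theorem 3.4.* Let $6\delta>0$ be the least of the infima in the definition of a separated start. Choose a small $\bar\theta\le\min\{\delta,\bar r/2\}$, and take $t_k$ and $\eta$ from Lemma A.6. Then choose $\omega<\delta/2$, $\epsilon$ and $h$, in that order, small enough for Lemma A.5 and for the steps below.

**Step 1: the initial phase.** Write (2) as $N\dot x_i=-g^*(x_i)+e_i$. While the particles stay in a fixed bounded set and their objective vectors are at least $\delta/2$ apart,
$$\|e_i\|\le e(h):=Ch^{-2}e^{-\delta^2/(4h^2)} .$$
We have $\|g^*\|\le\|\nabla F_\lambda\|$, with equality at $\lambda=\lambda(x)$. Freezing $\lambda$, as in [11, Lemma A.1], bounds the upper right derivative:
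$$N\,D^+\|g^*(x_i)\|\le-\mu\|g^*(x_i)\|+L\|e_i\| . \tag{11}$$

The same argument with $e_i=0$ shows that the trajectories $\bar x_i$ approach $\mathcal P$. At a sufficiently large time $t_0$, they satisfy $\|g^*\|<\epsilon$, and their coordinates $w_i$ are more than $4\delta$ apart.

As $h\to0$, every solution of (2) converges to $(\bar x_i(t/N))_i$ uniformly on $[0,Nt_0]$. To see this, stop the solution when it leaves a small tube around these trajectories. Then use $e(h)\to0$, the Arzelà–Ascoli theorem and the uniqueness of the $\bar x_i$.

At time $Nt_0$, after relabelling, Lemma A.4 gives $Q\ge2\sqrt2\,\delta-\bar\theta>\delta$. The configuration then lies in the open set
$$\mathcal O=\{w_1<\dots<w_N,\ \ Q(w)>\delta,\ \ \max_i\|g^*(x_i)\|<\epsilon\}.$$

**Step 2: $Q$ increases in $\mathcal O$.** Since $\theta_1=0$, every consecutive chord is at least $Q>\delta$. So the separation hypothesis of Lemma A.5 holds. Also,
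$$Q\le Q^*:=r_{N-1}(u_-+\omega,u_+-\omega)-\theta_{N-1}.$$

Suppose $Q<Q^*$ at some time, and let $(i,j)$ be any minimizing block. If $u(x_i)\in I_\omega$, Lemmas A.5 and A.6 show that $u(x_i)$ has negative derivative. Otherwise $u(x_i)<u_-+\omega$, and $w_i$ is locally constant. Thus $w_i$ moves strictly left unless it is at the left end of $I_\omega$, where it stays for a short time. The mirror statement holds for $w_j$.

Both cannot be at the ends of $I_\omega$, since that would force $(i,j)=(1,N)$ and $Q=Q^*$. So every minimizing block expands strictly, and $Q$ is strictly larger at all slightly later times. A continuous function that is bounded by $Q^*$ and has this property below $Q^*$ is non-decreasing.

In $\mathcal O$ the objective vectors are at least $\delta/2$ apart. If $Le(h)/\mu<\epsilon$, then (11) and the monotonicity of $Q$ show that the solution never leaves $\mathcal O$. Hence $\|e_i\|\le e(h)$ for all $t\ge0$. Integrating (11) proves Claim 1, with $c=\delta^2/5$ and $h$ small.

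**Step 3: the limit.** The solution is bounded, so a sequence of its time shifts converges locally uniformly to another solution of (2). This solution lies in $\mathcal O$, and $Q$ is constant along it. By Step 2 the constant is $Q^*$. Therefore $Q\to Q^*$, and
$$\liminf_{t\to\infty}\min_i\ell(w_i,w_{i+1})\ge r_{N-1}(u_-+\omega,u_+-\omega)-\bar\theta .$$
The right side tends to $r^*$ as $\omega,\bar\theta\to0$. By Lemma A.4, the only ordered configuration in $[u_-,u_+]$ with all consecutive chords at least $r^*$ is $(u(x_i^*))_i$. Compactness and (9) now give Claim 2, provided $\bar\theta$, $\omega$ and $\epsilon$ were chosen small enough in terms of $\tau$. ∎

## B Discussion on the Decision-Space Kernel

We justify the comparison made after Theorem 3.3. Keep its initialization, set $\alpha=0$, and replace (1) by $e^{-\|x-x'\|^2/h^2}$, with reproducing kernel Hilbert space $\mathcal H'$. The $s$-coordinates do not move. The $z$-velocity $v_t$ satisfies
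$$\frac d{dt}\int\psi\,d\rho^N_t=-\|v_t\|^2_{\mathcal H'}.$$
Hence $\|v_t\|_{\mathcal H'}^2\le R/T$ at some time $t\le T$.

The field $z\,e^{-\|x\|^2/h^2}$ has squared norm $nh^2/2$ in $\mathcal H'$. Testing $v_t$ against it and using $z\cdot\nabla\psi\ge\mu\|z\|^2$, we obtain at that time
$$\mu\int\|z\|^2e^{-\|x\|^2/h^2}d\rho^N_t\le h\sqrt{\frac{nR}{2T}} .$$
Also $\int\|z\|^2d\rho^N_t\le2R/\mu$, which controls the fraction of distant particles. Thus, for each $\epsilon>0$, there is a time $T(\epsilon)$ independent of $N$ such that, at some $t\le T(\epsilon)$, all but a fraction $\epsilon$ of the particles have $\psi\le\epsilon$. The freezing in Theorem 3.3 is therefore due to placing the kernel on the objective values.
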